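\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\1{\mathbf 1}
\def\Leb{\mathrm{Leb}}
\title{Screening without temptation values:\\ optimal menus in the Brownian model of cash diversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the screening problem in the cash--diversion model of DeMarzo and Sannikov \cite{DS}, a Brownian counterpart of the bank monitoring model of Hern\'andez Santib\'a\~nez, Possama\"i and Zhou \cite{HPZ}. Both parties are risk--neutral. The bank has limited liability, is at least as impatient as the investor, and can divert funds at any rate. She privately knows the fraction of diverted funds that she enjoys, whose distribution on $(0,1]$ is arbitrary. Although dynamic programming calls for one state variable per type, we prove that every incentive compatible menu is dominated, type by type, by one whose contracts use a single reserve account. The account is paid out at a deterministic barrier, first through authorised diversion and then in cash at a deterministic non--increasing rate. If the bank is strictly more impatient, an optimal menu of this form exists and is obtained from a concave programme. Unless it is null, it bunches no types, with no regularity condition on their distribution. The value of the problem is unchanged if diversion cannot be authorised.
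\end{abstract}

\section{Introduction}

Contracting with an Agent who has both hidden actions and hidden characteristics has been studied since Myerson \cite{My} and Laffont and Tirole \cite{LT}. The difficulty is that an Agent who lies about her type is also free to disobey afterwards. Even in one period, these double deviations are tractable only under structural conditions, such as those of Castro-Pires, Chade and Swinkels \cite{CCS}, or those under which Gottlieb and Moreira \cite{GM} show that limited liability makes a single contract optimal. Gershkov and Perry \cite{GP} treat a dynamic model in discrete time.

In continuous time, pure moral hazard is handled with one state variable, the continuation value of the Agent, as in DeMarzo and Sannikov \cite{DS}, Biais, Mariotti, Plantin and Rochet \cite{BMPR} and Sannikov \cite{Sa}. Adverse selection was introduced by Sung \cite{Su} for exponential utility without limited liability. Cvitani\'c, Wan and Yang \cite{CWY} then proposed a general method for two types. It adds as a second state the \emph{temptation value} of the type who lies, and confines the pair to a \emph{credible set}. Alonso Alvarez, Ekren and Huang \cite{AEH} have recently recast this method as a stochastic target problem, again for two types. Tian, Zhang, Sun and Duenyas \cite{TZSD} study a Poisson breakthrough model, in which they fully characterise the optimal menu for two types.

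Our starting point is the work of Hern\'andez Santib\'a\~nez, Possama\"i and Zhou \cite{HPZ}, who apply the method of \cite{CWY} to the securitisation model of Pag\`es and Possama\"i \cite{PP}. An impatient bank with limited liability draws private benefits from neglecting a pool of loans, and only she knows how much these benefits are worth to her relative to cash. For two types, \cite{HPZ} describes the credible set and the contracts on its boundary. In the interior, the optimal menu is left as the solution of a system of two--dimensional variational inequalities. Two questions remain. What does the optimal menu look like? And what can be done with many types, when each of them brings its own temptation value?

We answer both in the model of \cite{DS}, with the private information of \cite{HPZ}. Losses are Brownian rather than Poisson, and the rate at which the bank can divert value is not capped. Her type $\beta\in(0,1]$ is her private benefit per unit diverted. The investor may pay her in cash, or by authorising some diversion, which we call \emph{forbearance}. The distribution of types is arbitrary, and reservation utilities may be any bounded function of the type. Our results are the following.

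\begin{itemize}
\item[$(i)$] \emph{Temptation values are not needed} (Theorem \ref{thm:main}). Suppose that the bank is at least as impatient as the investor. Any incentive compatible menu can be replaced by a menu of \emph{reserve contracts} which gives every type the same utility, and gives the investor at least as much from every type. Such a contract credits performance to one account, releases the excess over a deterministic barrier, and liquidates when the account is empty. Releases are paid in forbearance until a deterministic date, and afterwards in cash at a deterministic non--increasing rate.

\item[$(ii)$] \emph{The optimal menu} (Theorem \ref{thm:main} and Proposition \ref{prop:lagrange}). If the bank is strictly more impatient, an optimal menu of this form exists. Rents and forbearance solve a concave programme. Each barrier solves a one--dimensional pure moral hazard problem, in which the agency parameter is a deterministic function of time.

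\item[$(iii)$] \emph{No bunching} (Theorem \ref{thm:nobunch}). With a strictly more impatient bank, every non--null optimal menu separates the types, whatever their distribution. In particular, as soon as there are two types, diversion occurs in equilibrium, which it need not do in \cite{DS}. With equal discount rates and slack participation constraints, two contracts suffice to approach the value (Proposition \ref{prop:patient}).

\item[$(iv)$] \emph{Finitely many types} (Theorem \ref{thm:finite}). Take finitely many types below $1$, a strictly more impatient bank, slack participation constraints and a positive value for the investor. After her forbearance period, each type is paid at the rates of the worse types in turn, and reaches her own rate at a finite deterministic date. With constant coefficients, she can be given the contract of \cite{DS} from then on. The switching dates satisfy explicit equations.
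\end{itemize}

These statements are exact. We do not obtain the barriers in closed form, and we make no claim about the Poisson model with a finite pool.

The proof uses no Hamilton--Jacobi--Bellman equation. We first retain one family of double deviations: take another type's contract, obey until a deterministic date, then divert as much as the liquidation rule allows. These deviations bound from below what the investor still expects to pay at each date. We then prove a comparison theorem (Theorem \ref{thm:comparison}): given a bound on what can be diverted after each date, a barrier rule maximises the probability of survival at all dates simultaneously. Finally, a pathwise argument shows that reserve contracts attain both bounds and withstand all other deviations.

Several ingredients come from earlier work. The reflected account is that of \cite{DS,BMPR}. Tolerated shirking as a form of compensation appears, for a known type, in Zhu \cite{Zh}. The comparison theorem uses the penalisation of constrained BSDEs of Cvitani\'c, Karatzas and Soner \cite{CKS}, and potential functions familiar from Root's embedding, see Cox and Wang \cite{CW}. It also follows Anulova \cite{An} and Ekstr\"om and Janson \cite{EJ}, who construct barriers for the inverse first--passage problem by discretisation and compactness.

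Section \ref{sec:model} sets up the model. Section \ref{sec:pure} introduces reserve accounts and recalls the solution for a known type. Section \ref{sec:credible} derives the restrictions that incentive compatibility imposes on a menu, and Section \ref{sec:optimal} constructs and describes the optimal one. Section \ref{sec:ext} treats two extensions. Proofs are in the Appendix.

\noindent{\bf Notations:} $\R_+:=[0,\infty)$, $\Leb$ is Lebesgue measure, $z^+:=\max\{z,0\}$, $y\wedge z:=\min\{y,z\}$, and $f(t-)$ is a left limit. Non--decreasing processes are right--continuous and vanish at $0-$. Stieltjes integrals $\int_0^t$ are taken over $[0,t]$, so that they include an initial jump.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

An investor (he) hires a bank (she) to manage a pool of assets. Both are risk--neutral. He discounts at rate $r\geq0$, she discounts at rate $\gamma\geq r$, and we set $\delta:=\gamma-r$. The cash flow of the pool has mean $\mu_t$ and volatility $\sigma_t$. These are deterministic, continuous and positive, and
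\[
\overline V:=\int_0^\infty\e^{-rt}\mu_t\,\d t<\infty .
\]
We say that the model is \emph{stationary} when $\mu$ and $\sigma$ are constant, in which case $r>0$.

Each unit diverted from the pool costs the investor one unit and is worth $\beta$ to the bank. The type $\beta$ is her private information. It lies in a Borel set $\mathfrak B\subset(0,1]$ and has distribution $F$. Low types are thus the good ones. Reservation utilities are given by a bounded function $R:\mathfrak B\to\R$. After liquidation, both parties receive nothing.

\subsection{Description of the contracts}

A contract comes with a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\P)$ which satisfies the usual conditions and carries an $(\mathcal F_t)$--Brownian motion $W$. The filtration may be larger than that of $W$, which allows for randomisation. The \emph{performance} of the pool is $X_t:=\int_0^t\sigma_s\d W_s$.

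A contract is a triple $\Psi=(D,K,\tau)$. The stopping time $\tau\in[0,\infty]$ is the liquidation date, $D$ is the cumulative cash payment, and $K$ is the cumulative forbearance, that is, observable diversion prescribed by the contract. Both processes are adapted, non--decreasing and constant after $\tau$, and $\E\int_0^\tau\e^{-\gamma t}(\d D_t+\d K_t)<\infty$. Before paying the bank, the investor collects $\mu_t\d t+\d X_t-\d K_t$.

The bank can also divert secretly, at a rate $a\in\mathcal A$. Here $\mathcal A$ is the set of non--negative bounded predictable processes which vanish after some deterministic date. The bound and the date may depend on $a$. This choice replaces $\P$ by the measure $\P^a$ with density
\[
\exp\bigg(-\int_0^\infty\frac{a_t}{\sigma_t}\d W_t-\frac12\int_0^\infty\frac{a_t^2}{\sigma_t^2}\d t\bigg).
\]
Thus $\d X_t=\sigma_t\d W^a_t-a_t\d t$ for a $\P^a$--Brownian motion $W^a$. The utility of a bank of type $b\in[0,1]$, and that of the investor facing an obedient bank, are
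\[
u(b;\Psi,a):=\E^{a}\bigg[\int_0^\tau\e^{-\gamma t}\big(\d D_t+b\,\d K_t+b\,a_t\d t\big)\bigg],\qquad
v(\Psi):=\E\bigg[\int_0^\tau\e^{-rt}\big(\mu_t\d t-\d D_t-\d K_t\big)\bigg].
\]
The \emph{outstanding cost} of the contract is $C(t):=\E\int_{(t,\infty)}\e^{-\gamma s}(\d D_s+\d K_s)$, and $C(0-)$ is the same expectation over $[0,\infty)$. Since $\e^{\delta s}=1+\int_0^s\delta\e^{\delta t}\d t$, Tonelli's theorem gives
\begin{equation}\label{eq:v}
v(\Psi)=\int_0^\infty\Big(\e^{-rt}\mu_t\,\P[\tau>t]-\delta\e^{\delta t}C(t)\Big)\d t-C(0-)\in[-\infty,\overline V].
\end{equation}

\subsection{Formulation of the investor's problem}

A menu $(\Psi^\beta)_{\beta\in\mathfrak B}$ is \emph{incentive compatible} if
\begin{equation}\label{eq:IC}
u(\beta;\Psi^\beta,0)\geq u(\beta;\Psi^{\beta'},a),\qquad \beta,\beta'\in\mathfrak B,\ a\in\mathcal A .
\end{equation}
It is \emph{feasible} if, in addition, $u(\beta;\Psi^\beta,0)\geq R(\beta)$ for all $\beta\in\mathfrak B$. It is \emph{null} if it gives utility zero to every type. The investor commits to a menu, and his problem is
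\[
V:=\sup\bigg\{\int_{\mathfrak B}v(\Psi^\beta)F(\d\beta):\ (\Psi^\beta)_{\beta\in\mathfrak B}\text{ feasible}\bigg\}.
\]
If the integrand is not measurable, we use its inner integral. All our comparisons between menus hold type by type.

\subsection{Comments on the modelling choices}

In \cite{HPZ}, a bank of type $\rho$ who neglects $k$ loans receives $\rho\,\d D_t+Bk\,\d t$. With a constant baseline default rate, this neglect destroys value at the rate $a=\mu\varepsilon k$, in the notation of that paper. Dividing her utility by $\rho$ gives our criterion with $\beta=B/(\rho\mu\varepsilon)$, and $\beta\leq1$ says that monitoring is efficient.

Brownian noise and uncapped diversion are natural for a pool of $I$ loans with $I$ large, since losses fluctuate on the scale $\sqrt I$ while the scope for neglect is of order $I$. Time--dependent coefficients then account for amortisation. We use this only as motivation. The absence of a cap is essential in Theorem \ref{thm:comparison}.

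Recommending $a=0$ is not restrictive, because any diversion that the investor anticipates can be included in $K$. In the other direction, Proposition \ref{prop:noK} shows that $V$ is unchanged if $K$ is unavailable and all diversion is hidden. As in \cite{HPZ}, the bank cannot save.

\section{Reserve accounts and the pure moral hazard case}\label{sec:pure}

\subsection{Introducing reserve accounts}

Let $M_t:=\int_0^t\e^{-\gamma s}\d X_s$. By integration by parts, this is a functional of the path of $X$. A \emph{barrier} is a lower semicontinuous function $h:\R_+\to[0,\infty]$. Given $x\geq0$ and a barrier $h$, define
\[
\widehat L_t:=\sup_{s\leq t}\big(x+M_s-h(s)\big)^+,\qquad \widehat Y_t:=x+M_t-\widehat L_t,\qquad \tau^{x,h}:=\inf\{t\geq0:\widehat Y_t\leq0\}.
\]
The \emph{reserve account} $Y$ and its cumulative \emph{release} $L$ are $\widehat Y$ and $\widehat L$ stopped at $\tau^{x,h}$. They are measured in units discounted at the bank's rate.

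Lower semicontinuity of $h$ makes these processes right--continuous. We have $Y_t=Y_{t-}\wedge h(t)$, with $Y_{0-}:=x$. Hence $0\leq Y\leq h$, and $Y_t>0$ exactly when $t<\tau^{x,h}$. Set
\[
m^{x,h}(t):=\E[Y_t]=x-\E[L_t],\qquad q^{x,h}(t):=\P[\tau^{x,h}>t].
\]
Both functions are non--increasing and right--continuous, and $m^{x,h}(0-):=x$. We drop the superscripts when there is no ambiguity.

The first lemma says that diversion never increases a release, and that it is charged to the account in full.

\begin{Lemma}\label{lem:diversion}
On any filtered probability space, let $X=\int_0^\cdot\sigma_s\d W_s-A$, where $W$ is a Brownian motion and $A$ is adapted, continuous and non--decreasing, with $A_0=0$. Let $L^A$ and $\tau^A$ be the release and the liquidation date computed from $X$. Then, for every Borel $f\geq0$ and every $t\geq0$,
\[
\E\int_0^\infty f\,\d L^A\leq\int_0^\infty f\,(-\d m),\qquad
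\E\bigg[L^A_\infty+\int_0^{\tau^A}\e^{-\gamma s}\d A_s\bigg]\leq x,\qquad
\E\int_{t\wedge\tau^A}^{\tau^A}\e^{-\gamma s}\d A_s\leq m(t).
\]
\end{Lemma}

Recall that $h_n$ is said to $\Gamma$--converge to $h$ if, for every $t$, we have $\liminf_n h_n(t_n)\geq h(t)$ for all sequences $t_n\to t$, and $h_n(t_n)\to h(t)$ for at least one of them.

\begin{Lemma}\label{lem:compact}
Every sequence of barriers has a subsequence which $\Gamma$--converges to a barrier. If $x_n\to x$ and $h_n$ $\Gamma$--converges to $h$, then $m^{x_n,h_n}\to m^{x,h}$ and $q^{x_n,h_n}\to q^{x,h}$ Lebesgue--almost everywhere.
\end{Lemma}

\subsection{The case of a known type}

For a Borel function $\lambda:\R_+\to(0,1]$, define
\begin{equation}\label{eq:S}
S_\lambda(x,h):=\int_0^\infty\Big(\e^{-rt}\mu_tq(t)-\delta\e^{\delta t}\lambda(t)m(t)\Big)\d t
=\E\bigg[\int_0^{\tau^{x,h}}\e^{-rt}\big(\mu_t-\delta\lambda(t)\e^{\gamma t}Y_t\big)\d t\bigg].
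\end{equation}
Suppose that the type $\beta$ is known and that $m(\infty)=0$. The contract $\d D_t=\beta\e^{\gamma t}\d L_t$, $K=0$, $\tau=\tau^{x,h}$ gives the bank $\beta x$, and it deters diversion by Lemma \ref{lem:diversion}. By \eqref{eq:v}, it gives the investor $S_\beta(x,h)-\beta x$, so that $S_\beta$ is the total surplus. DeMarzo and Sannikov prove that, in the stationary model, such a contract is optimal for each promised utility, with a barrier which is constant in undiscounted units. We need the following consequence, and only for the last part of Theorem \ref{thm:finite}.

\begin{Theorem}[{\cite[Proposition 1]{DS}}]\label{thm:DS}
In the stationary model with $\gamma>r$, for each $\beta\in(0,1]$ there is a constant $y_\beta$ such that the barrier $t\mapsto y_\beta\e^{-\gamma t}$ maximises $S_\beta(x,\cdot)$ for every $x\geq0$.
\end{Theorem}

\section{Credible set}\label{sec:credible}

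We now determine what an incentive compatible menu can deliver. The utilities of the bank are easy to describe. The substance lies in the restrictions that they place on the timing of payments and of liquidation.

\subsection{Utility profiles}

\begin{Definition}
A \emph{profile} is a pair $(x,k)$, where $x\geq0$ and $k:(0,1]\to[0,x]$ is non--decreasing. For $b,\beta\in(0,1]$ and $z\geq0$, we associate with it
\begin{align*}
U(b)&:=x-\int_b^1k(c)\,\d c,\qquad z_\beta:=x-k(\beta),\\
p_\beta(z)&:=\beta+\Leb\big\{c\in(\beta,1]:k(c)-k(\beta)\leq z\big\},\\
\Phi_\beta(z)&:=\int_0^zp_\beta(y)\,\d y=\beta z+\int_\beta^1\big(z-k(c)+k(\beta)\big)^+\d c .
\end{align*}
\end{Definition}

In the optimal menu, every type will receive $x$ units of releases in expectation. Type $\beta$ will take the first $k(\beta)$ units as forbearance and the last $z_\beta$ in cash. The cost to the investor of one unit, when $z$ units remain, will be $p_\beta(z)$. The function $p_\beta$ is non--decreasing, right--continuous, takes values in $[\beta,1]$ and equals $1$ on $[z_\beta,\infty)$. Hence $\Phi_\beta$ is convex, increasing and $1$--Lipschitz, and $\beta z\leq\Phi_\beta(z)\leq z$.

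\subsection{Utility of diverting}

For a stopping time $\tau$, let
\[
g_\tau(t):=\sup\bigg\{\E^a\int_{t\wedge\tau}^\tau\e^{-\gamma s}a_s\d s:\ a\in\mathcal A,\ a=0\text{ on }[0,t]\bigg\}.
\]
This is the most that a bank who obeys until $t$ can expect to divert afterwards. It is a deterministic non--increasing function, which depends neither on her type nor on the payments.

\begin{Proposition}\label{prop:necessary}
For every incentive compatible menu there is a profile $(x,k)$ such that
\[
U(b)=\sup_{\beta\in\mathfrak B,\,a\in\mathcal A}u(b;\Psi^\beta,a),\quad b\in(0,1],\qquad\qquad k(\beta)=\E\int_0^{\tau^\beta}\e^{-\gamma t}\d K^\beta_t,\quad\beta\in\mathfrak B .
\]
Moreover, for each $\beta\in\mathfrak B$, the outstanding cost $C^\beta$ of $\Psi^\beta$ satisfies
\begin{equation}\label{eq:cost}
g_{\tau^\beta}(0)\leq x,\qquad C^\beta(0-)=\Phi_\beta(x),\qquad C^\beta(t)\geq\Phi_\beta\big(g_{\tau^\beta}(t)\big),\quad t\geq0 .
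\end{equation}
\end{Proposition}

We call $(x,k)$ a profile of the menu. Conversely, by Proposition \ref{prop:sufficient} below, the function $U$ of any profile gives the utilities of some incentive compatible menu.

\subsection{The best liquidation rules}

By \eqref{eq:v} and \eqref{eq:cost}, the investor wants $g_\tau$ to be small and $\P[\tau>\cdot]$ to be large. Barriers achieve the best compromise at all dates at once.

\begin{Theorem}\label{thm:comparison}
Let $\tau$ be a stopping time on any space as in Section \ref{sec:model}, and suppose that $g_\tau(0)\leq x<\infty$. Then there is a barrier $h$ such that
\[
m^{x,h}(t)\leq g_\tau(t)\quad\text{and}\quad q^{x,h}(t)\geq\P[\tau>t],\qquad\text{for all }t\geq0 .
\]
\end{Theorem}

Lemma \ref{lem:diversion} gives $g_{\tau^{x,h}}\leq m^{x,h}$. The barrier rule therefore leaves no more to divert than $\tau$ does, and liquidates stochastically later. In particular, lotteries over barriers are useless.

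\begin{Corollary}\label{cor:mix}
Given $(x_0,h_0)$, $(x_1,h_1)$ and $\theta\in(0,1)$, let $x:=(1-\theta)x_0+\theta x_1$. There is a barrier $h$ with
\[
m^{x,h}\leq(1-\theta)m^{x_0,h_0}+\theta m^{x_1,h_1},\qquad q^{x,h}\geq(1-\theta)q^{x_0,h_0}+\theta q^{x_1,h_1}.
\]
\end{Corollary}

\section{Optimal contracts}\label{sec:optimal}

\subsection{Reserve contracts}

Fix a profile $(x,k)$, a type $\beta$, and a barrier $h$ with $m(\infty)=0$. For a bounded Borel function $f$ on $[0,x]$, set
\[
[f](t):=\int_0^1f\big(m(t)+\theta(m(t-)-m(t))\big)\d\theta .
\]
This is $f(m(t))$ where $m$ is continuous, and the average of $f$ across the jump otherwise. The change of variables $z=m(s)$ gives
\begin{equation}\label{eq:change}
\int_{[0,\infty)}[f]\,(-\d m)=\int_0^xf(z)\,\d z,\qquad\int_{(t,\infty)}[f]\,(-\d m)=\int_0^{m(t)}f(z)\,\d z .
\end{equation}

\begin{Definition}
The \emph{reserve contract} $\Psi(\beta;x,k,h)$ is given by
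\[
\tau:=\tau^{x,h},\qquad \d K_t:=\e^{\gamma t}\big[\1_{[z_\beta,x]}\big](t)\,\d L_t,\qquad \d D_t:=\e^{\gamma t}\big[p_\beta\1_{[0,z_\beta)}\big](t)\,\d L_t .
\]
\end{Definition}

The two coefficients of $\d L_t$ are deterministic. Releases are paid in forbearance until $m$ falls to $z_\beta$, and afterwards in cash at the non--increasing rate $[p_\beta](t)$. The only random state variable is $Y$. Define
\begin{equation}\label{eq:J}
J_\beta(x,k;h):=\int_0^\infty\Big(\e^{-rt}\mu_tq^{x,h}(t)-\delta\e^{\delta t}\Phi_\beta\big(m^{x,h}(t)\big)\Big)\d t-\Phi_\beta(x).
\end{equation}

\begin{Proposition}\label{prop:sufficient}
The reserve contract $\Psi=\Psi(\beta;x,k,h)$ satisfies
\[
v(\Psi)=J_\beta(x,k;h),\qquad u(\beta;\Psi,0)=U(\beta),\qquad u(b;\Psi,a)\leq U(b)\quad\text{for all }b\in(0,1],\ a\in\mathcal A .
\]
Consequently, reserve contracts built on a common profile form an incentive compatible menu, whichever barrier with $m(\infty)=0$ is used for each type.
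\end{Proposition}

\subsection{The optimal menu}

Let $\mathcal J_\beta(x,k):=\sup_hJ_\beta(x,k;h)$, the supremum being over all barriers. Our main result is the following.

\begin{Theorem}\label{thm:main}
$(i)$ Let $\gamma\geq r$, and let $(\Psi^\beta)_{\beta\in\mathfrak B}$ be an incentive compatible menu with profile $(x,k)$. There are barriers $h_\beta$, with $m^{x,h_\beta}(\infty)=0$, such that the menu $\widetilde\Psi^\beta:=\Psi(\beta;x,k,h_\beta)$ is incentive compatible and
\[
u(\beta;\widetilde\Psi^\beta,0)=u(\beta;\Psi^\beta,0),\qquad v(\widetilde\Psi^\beta)\geq v(\Psi^\beta),\qquad\text{for every }\beta\in\mathfrak B .
\]
$(ii)$ Let $\gamma>r$. The supremum defining $\mathcal J_\beta(x,k)$ is attained, $\mathcal J_\beta$ is concave in $(x,k)$, and
\begin{equation}\label{eq:programme}
V=\max\bigg\{\int_{\mathfrak B}\mathcal J_\beta(x,k)F(\d\beta):\ (x,k)\text{ a profile with }U\geq R\text{ on }\mathfrak B\bigg\}.
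\end{equation}
If $(x,k)$ attains this maximum and each $h_\beta$ attains $\mathcal J_\beta(x,k)$, then the reserve contracts $\Psi(\beta;x,k,h_\beta)$ form an optimal menu. Conversely, a profile of any optimal menu attains the maximum in \eqref{eq:programme}.
\end{Theorem}

\begin{Remark}
Part $(i)$ involves neither $F$ nor $R$. It also covers the shutdown contracts of {\rm\cite{CWY,HPZ}}, which are meant to be refused by some types. One takes for $\mathfrak B$ the set of types who accept. By Propositions \ref{prop:necessary} and \ref{prop:sufficient}, no other type gets more from the new menu than she could get from the old one.
\end{Remark}

Given the profile, the barriers are chosen separately for each type. Each of them solves the pure moral hazard problem \eqref{eq:S} with a time--dependent parameter. We set $p_\beta(0-):=\beta$.

\begin{Proposition}\label{prop:lagrange}
Let $\gamma>r$. A barrier $h$ attains $\mathcal J_\beta(x,k)$ if and only if it maximises $S_\lambda(x,\cdot)$ for some Borel function $\lambda$ such that
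\[
p_\beta\big(m^{x,h}(t)-\big)\leq\lambda(t)\leq p_\beta\big(m^{x,h}(t)\big)\quad\text{for almost every }t .
\]
\end{Proposition}

\subsection{Description of the optimal contracts}

In static screening, separation of the types usually requires a regularity condition on $F$, as in Baron and Myerson \cite{BM}. None is needed here.

\begin{Theorem}\label{thm:nobunch}
Let $\gamma>r$, and let $(x,k)$ attain the maximum in \eqref{eq:programme}, with $x>0$. This is the case for a profile of any non--null optimal menu. Then
\[
k(b_1)<k(b_2)\quad\text{whenever }0<b_1<b_2\leq1\text{ and }F\big([b_1,b_2)\big)>0 .
\]
In particular, unless $F$ is a Dirac mass, a set of types of positive probability receives forbearance. Moreover, for $F$--almost every $\beta$, the cash rate of the optimal reserve contract converges to $\beta$ as $t\to\infty$.
\end{Theorem}

The reason is as follows. Suppose that several types share a contract. The investor can cut the cash rate of the better ones after a remote date, and compensate all types at time $0$, the worse ones through forbearance. The compensation is valued at the bank's discount rate and the saving at the investor's. The ratio of saving to compensation is therefore unbounded as the date recedes.

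For finitely many types, the description is more precise.

\begin{Theorem}\label{thm:finite}
Let $\gamma>r$, $R\leq0$ and $V>0$. Suppose that the types are $\beta_1<\dots<\beta_n<1$, with probabilities $f_1,\dots,f_n>0$, and set $\beta_{n+1}:=1$. There is an optimal menu of reserve contracts, and there are deterministic dates
\[
0\leq T_{i,n+1}\leq T_{i,n}\leq\dots\leq T_{i,i+1}<\infty,\quad 1\leq i\leq n,\qquad T_{1,n+1}=0,
\]
with the following properties.
\begin{itemize}
\item[$(i)$] The releases of type $\beta_i$ are paid in forbearance before $T_{i,n+1}$. They are paid in cash at rate $\beta_j$ on $(T_{i,j+1},T_{i,j})$ for $i<j\leq n$, and at rate $\beta_i$ after $T_{i,i+1}$.
\item[$(ii)$] For $2\leq j\leq n$,
\begin{equation}\label{eq:dates}
(\beta_j-\beta_{j-1})\sum_{i<j}f_i\,\e^{\delta T_{i,j}}=f_j\sum_{l=j+1}^{n+1}(\beta_l-\beta_{l-1})\,\e^{\delta T_{j,l}} .
\end{equation}
\item[$(iii)$] In the stationary model, the barrier of type $\beta_i$ after $T_{i,i+1}$ is $y_{\beta_i}\e^{-\gamma t}$. From then on, she holds the optimal contract for a bank whose type is known to be $\beta_i$.
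\end{itemize}
\end{Theorem}

Take two types $\beta_g<\beta_b<1$, as in \cite{HPZ}. The bad bank enjoys forbearance until a date $T_b$, and is then paid at her own rate. The good bank gets no forbearance. She is paid at the bad bank's rate until a date $T_g$, and then at her own. Equation \eqref{eq:dates} becomes
\[
T_g-T_b=\frac1{\gamma-r}\log\frac{f_b(1-\beta_b)}{f_g(\beta_b-\beta_g)} .
\]
The numerator measures the waste caused by forbearance, and the denominator the rent that it saves. The difference between the two dates depends neither on $\mu$ nor on $\sigma$.

\section{Extensions}\label{sec:ext}

\subsection{A patient bank}

Without a difference in discount rates, two contracts are enough to approach the value.

\begin{Proposition}\label{prop:patient}
Let $\gamma=r$ and $R\leq0$. Let $b^\star\in(0,1]$ maximise $(1-b)F((0,b])$, and set $\beta^\star:=1-(1-b^\star)F((0,b^\star])$. Then
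\[
V=\sup_{x\geq0}\bigg\{\int_0^\infty\e^{-rt}\mu_t\,\P\Big[\min_{s\leq t}M_s>-x\Big]\d t-\beta^\star x\bigg\}.
\]
This value is approached by menus of two reserve contracts. Types $\beta\leq b^\star$ are paid only in cash, at rate $b^\star$, and the others only in forbearance.
\end{Proposition}

\subsection{When diversion cannot be authorised}

Consider the variant of the model in which a contract is only a pair $(D,\tau)$ of non--anticipative Borel functionals of the continuous path $X$. A strategy of the bank is a filtered probability space carrying a Brownian motion $W$ and an adapted, continuous, non--decreasing process $A$ with $A_0=0$. The investor observes $X=\int_0^\cdot\sigma_s\d W_s-A$. The utilities of the bank and of the investor are
\[
\E\int_0^\tau\e^{-\gamma t}(\d D_t+\beta\,\d A_t)\qquad\text{and}\qquad\E\int_0^\tau\e^{-rt}(\mu_t\d t-\d D_t-\d A_t).
\]
A feasible menu gives each type a contract and a recommended strategy. Her utility must be finite, at least $R(\beta)$, and at least what she gets from any contract in the menu with any strategy. Let $V^0$ be the investor's value in this variant.

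\begin{Proposition}\label{prop:noK}
For all $\gamma\geq r$, we have $V^0=V$.
\end{Proposition}

Forbearance is implemented by paying nothing for releases during the initial period. The bank then diverts, of her own accord, whatever would have crossed the barrier. We do not claim that $V^0$ is attained, since an optimal reserve contract may grant a lump of forbearance, which a continuous $A$ can only approximate.

\appendix

\section{Proofs for reserve accounts}

We will use three identities which follow directly from the definitions. For $s<t$,
\begin{align}
\widehat Y_t&=(x+M_t)\wedge\inf_{s'\leq t}\big(h(s')+M_t-M_{s'}\big),\label{eq:sk1}\\
\widehat Y_t&=(\widehat Y_s+M_t-M_s)\wedge\inf_{s<s'\leq t}\big(h(s')+M_t-M_{s'}\big),\label{eq:sk2}\\
\widehat L_t-\widehat L_s&=\sup_{s<s'\leq t}\big(\widehat Y_s+M_{s'}-M_s-h(s')\big)^+.\label{eq:sk3}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:diversion}]
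Use the superscript $0$ for the objects computed from $\int_0^\cdot\sigma_s\d W_s$, and $A$ for those computed from $X$. With $\widetilde A_t:=\int_0^t\e^{-\gamma s}\d A_s$, we have $M^A=M^0-\widetilde A$. Every increment of $M^A$ is thus at most the corresponding increment of $M^0$. By \eqref{eq:sk1}, $\widehat Y^A\leq\widehat Y^0$, so that $\tau^A\leq\tau^0$ and $Y^A\leq Y^0$. By \eqref{eq:sk3}, and since $\widehat L^A_0=\widehat L^0_0$, we get $\d L^A\leq\d L^0$ as measures on $\R_+$. The first inequality follows because $\E[L^0_t]=x-m(t)$.

Next, $Y^A_T+L^A_T+\widetilde A_{T\wedge\tau^A}=x+M^0_{T\wedge\tau^A}$ is a martingale in $T$, and the three terms on the left are non--negative. Taking expectations and letting $T\to\infty$ gives the second inequality. For $T>t$, the same identity gives $\E[\widetilde A_{T\wedge\tau^A}-\widetilde A_{t\wedge\tau^A}]\leq\E[Y^A_t]\leq m(t)$, which yields the third.
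\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
On a separable metric space, every sequence of functions with values in $[0,\infty]$ has a $\Gamma$--convergent subsequence, and $\Gamma$--limits are lower semicontinuous \cite[Theorem 8.5 and Proposition 6.8]{DM}. This is the first claim.

For the second, fix a path of $M$, and write $\tau_n$ and $\tau$ for the liquidation dates. We have
\begin{equation}\label{eq:gamma}
\limsup_n\widehat L^n_{t_n}\leq\widehat L_t\quad\text{if }t_n\to t,\qquad\qquad\liminf_n\widehat L^n_t\geq\widehat L_s\quad\text{if }s<t .
\end{equation}
For the first inequality, extract a convergent sequence of near--maximisers in the definition of $\widehat L^n_{t_n}$. For the second, approximate each $s'\leq s$ by a sequence along which $h_n$ converges to $h(s')$.

If a subsequence of $\tau_n$ converges to $t<\infty$, the first inequality in \eqref{eq:gamma} gives $\widehat Y_t\leq0$. Hence $\liminf_n\tau_n\geq\tau$. On $\{\tau<\infty\}$, the strong Markov property almost surely provides dates $t>\tau$, arbitrarily close to $\tau$, with $M_t<M_\tau$. For such a date, the second inequality gives $\limsup_n\widehat Y^n_t\leq x+M_t-\widehat L_\tau<0$, so $\tau_n\leq t$ for large $n$. Thus $\tau_n\to\tau$ almost surely, which proves the claim for $q$.

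By \eqref{eq:gamma}, almost surely $Y^n_t\to Y_t$ at every $t\notin\{0,\tau\}$ where $\widehat L$ is continuous. By Fubini's theorem, $Y^n_t\to Y_t$ almost surely for almost every $t$. Since $0\leq Y^n_t\leq\sup_nx_n+\sup_{s\leq t}|M_s|$, the claim for $m$ follows by dominated convergence.
\end{proof}

\section{Technical results for the credible set}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Define $U$ on $[0,1]$ by the supremum in the statement, and let $x:=U(1)$. Each map $b\mapsto u(b;\Psi^\beta,a)$ is affine, with non--negative intercept and slope. By \eqref{eq:IC} for one fixed type, these coefficients are uniformly bounded. Hence $U$ is finite, convex, non--decreasing and Lipschitz. All the slopes are at most $x$, so the left derivative of $U$ takes values in $[0,x]$.

For $\beta\in\mathfrak B$, define $k(\beta)$ as in the statement. It is the slope of $b\mapsto u(b;\Psi^\beta,0)$, which touches $U$ at $\beta$ by \eqref{eq:IC}. For $b\notin\mathfrak B$, let $k(b)$ be the left derivative of $U$. Then $k$ is a selection of subgradients of $U$ with values in $[0,x]$. It is therefore non--decreasing, and $U(b)=x-\int_b^1k(c)\d c$.

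Fix $\beta\in\mathfrak B$, drop the superscript $\beta$, and write $g:=g_\tau$. First,
\[
C(0-)=U(\beta)+(1-\beta)k(\beta)=x-\int_\beta^1\big(k(c)-k(\beta)\big)\d c=\Phi_\beta(x).
\]
If $a=0$ on $[0,t]$, then $\P^a=\P$ on $\mathcal F_t$. Discarding the payments and the forbearance after $t$, and optimising over such $a$, we obtain
\[
U(b)\geq\E\int_0^t\e^{-\gamma s}(\d D_s+b\,\d K_s)+b\,g(t),\qquad b\in(0,1].
\]
With $b=1$ and $t=0$, this gives $g(0)\leq x$. For $b\in[\beta,1]$, it gives
\begin{align*}
C(t)\geq\E\int_{(t,\infty)}\e^{-\gamma s}(\d D_s+b\,\d K_s)&\geq U(\beta)+(b-\beta)k(\beta)-U(b)+b\,g(t)\\
&=\beta g(t)+\int_\beta^b\big(g(t)-k(c)+k(\beta)\big)\d c .
\end{align*}
The last integrand is non--increasing in $c$. The supremum of the right--hand side over $b\in[\beta,1]$ is therefore $\Phi_\beta(g(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Write $g:=g_\tau$. We proceed in five steps. In Steps 2 to 4, the mesh $\eta>0$ is fixed and $t_i:=i\eta$.

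\noindent{$\bullet$ \bf Step 1: penalisation.} For each integer $n\geq1$, consider on $[0,n]$ the BSDE
\[
w^n_t=\int_t^nn\1_{\{s\leq\tau\}}\big(\e^{-\gamma s}-Z^n_s\big)^+\d s-\int_t^nZ^n_s\d X_s-(N^n_n-N^n_t),
\]
where $Z^n$ is predictable and $N^n$ is a martingale orthogonal to $W$. The generator is Lipschitz in $Z^n$ and bounded at $Z^n=0$. There is thus a square--integrable solution, obtained by Picard iteration with the Kunita--Watanabe decomposition, see \cite[Section 5.1]{EPQ}. Since $w^n_t$ is the conditional expectation of the first integral, $w^n$ is a non--negative supermartingale, and $w^n_t=0$ on $\{t\geq\tau\}$.

Fix $t\leq n$ and let $a_s:=n\1_{\{t<s\leq\tau\wedge n,\ Z^n_s<\e^{-\gamma s}\}}$. The equation becomes
\[
w^n_t=\int_t^n\e^{-\gamma s}a_s\d s-\int_t^nZ^n_s\sigma_s\d W^a_s-(N^n_n-N^n_t).
\]
The last two terms are increments of $\P^a$--local martingales, whose running suprema belong to $L^2(\P)\subset L^1(\P^a)$. They have zero mean under $\P^a$. As $\P^a=\P$ on $\mathcal F_t$, we conclude that
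\begin{equation}\label{eq:penal}
\E[w^n_t]\leq g(t),\qquad\E\int_0^{\tau\wedge n}\big(\e^{-\gamma s}-Z^n_s\big)^+\d s=\frac{\E[w^n_0]}n\leq\frac xn .
\end{equation}
We will combine this with the elementary inequality
\begin{equation}\label{eq:square}
(Z^n_s)^2\geq\e^{-2\gamma s}-2\big(\e^{-\gamma s}-Z^n_s\big)^+ .
\end{equation}

\noindent{$\bullet$ \bf Step 2: comparison over one period.} Let $\mathcal C$ be the set of bounded, Lipschitz, concave and non--decreasing functions $\varphi$ on $\R_+$ with $\varphi(0)=0$. Each of them can be written
\begin{equation}\label{eq:mixture}
\varphi(z)=\int_{(0,\infty)}(z\wedge y)\,\nu(\d y)
\end{equation}
for the finite measure $\nu=-\varphi''$. We extend $\varphi$ to an odd function on $\R$. Convolution with a centred Gaussian density $\kappa$ preserves $\mathcal C$. Indeed, the convolution is odd, bounded, Lipschitz and non--decreasing, and its second derivative at $z\geq0$ is $-\int(\kappa(z-y)-\kappa(z+y))\nu(\d y)\leq0$.

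For $t\in[t_i,t_{i+1}]$, let $\psi(t,z):=\E[\varphi(z+M_{t_{i+1}}-M_t)]$, and set $P_i\varphi:=\psi(t_i,\cdot)\in\mathcal C$. We claim that
\begin{equation}\label{eq:onestep}
\limsup_n\Big(\E\big[\varphi(w^n_{t_{i+1}})\big]-\E\big[P_i\varphi(w^n_{t_i})\big]\Big)\leq0 .
\end{equation}
Since $\varphi$ is a uniform limit of its Gaussian convolutions, we may assume that it is smooth with bounded derivatives. Then $\psi_t+\frac12\sigma_t^2\e^{-2\gamma t}\psi_{zz}=0$. Apply It\^o's formula to $\psi(t,w^n_t)$. The drift of $w^n$ contributes a non--positive term because $\psi_z\geq0$. So do the continuous quadratic variation and the jump corrections of $N^n$, because $\psi(t,\cdot)$ is concave on $\R_+$. The difference in \eqref{eq:onestep} is therefore at most
\[
\frac12\,\E\int_{t_i}^{t_{i+1}}\sigma_t^2\,\psi_{zz}(t,w^n_t)\big((Z^n_t)^2-\e^{-2\gamma t}\big)\d t .
\]
On $\{t\geq\tau\}$ the integrand vanishes, since $w^n_t=0$ and $\psi_{zz}(t,0)=0$ by oddness. On $\{t<\tau\}$ we use $\psi_{zz}\leq0$, \eqref{eq:square} and \eqref{eq:penal}. The expression is then at most a constant times $1/n$, which proves \eqref{eq:onestep}.

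\noindent{$\bullet$ \bf Step 3: a barrier on the grid.} We build a barrier $h^\eta$, infinite off the grid, whose account $Y$ started from $x$ satisfies $\E[Y_{t_i}]=g(t_i)$ for all $i$. Take $h^\eta(0):=g(0)$. Between grid points $Y$ is a martingale, so $\E[Y_{t_{i+1}-}]=g(t_i)\geq g(t_{i+1})$. By continuity, we can choose $h^\eta(t_{i+1})\in[0,\infty]$ with $\E[Y_{t_{i+1}-}\wedge h^\eta(t_{i+1})]=g(t_{i+1})$. This choice gives
\begin{equation}\label{eq:truncate}
\E[Y_{t_{i+1}}\wedge y]=g(t_{i+1})\wedge\E[Y_{t_{i+1}-}\wedge y],\qquad y>0 .
\end{equation}
Moreover, $\psi(t,Y_t)$ is a martingale on $[t_i,t_{i+1})$ because $\psi(\cdot,0)=0$. Hence $\E[\varphi(Y_{t_{i+1}-})]=\E[P_i\varphi(Y_{t_i})]$.

We show by induction on $i$ that
\begin{equation}\label{eq:order}
\limsup_n\E\big[\varphi(w^n_{t_i})\big]\leq\E\big[\varphi(Y_{t_i})\big]\qquad\text{for all }\varphi\in\mathcal C .
\end{equation}
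For $i=0$, this follows from Jensen's inequality and \eqref{eq:penal}, as $Y_0=g(0)$. Assume it for $i$. Apply \eqref{eq:onestep} to $\varphi(z)=z\wedge y$, and the induction hypothesis to $P_i\varphi$. This gives $\limsup_n\E[w^n_{t_{i+1}}\wedge y]\leq\E[Y_{t_{i+1}-}\wedge y]$. By \eqref{eq:penal}, the left--hand side is also at most $g(t_{i+1})$. By \eqref{eq:truncate}, we obtain \eqref{eq:order} at $i+1$ for the functions $z\wedge y$. The general case follows from \eqref{eq:mixture} and Fatou's lemma, since $\E[w^n_{t_{i+1}}\wedge y]\leq x$.

\noindent{$\bullet$ \bf Step 4: survival probabilities.} Fix $i$ and $y>0$, and let $E:=\{w^n_{t_i}\leq y\}$. Apply It\^o's formula to the concave increasing function $1-\e^{-z}$ on $[t_i,t_{i+1}]$, multiply by $\1_E$, and discard the non--positive terms as in Step 2. We obtain
\[
\frac12\,\E\bigg[\1_E\int_{t_i}^{t_{i+1}}\sigma_t^2\,\e^{-w^n_t}(Z^n_t)^2\d t\bigg]\leq y .
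\]
By \eqref{eq:square} and $1-z\leq\e^{-z}\leq1$,
\[
\e^{-w^n_t}(Z^n_t)^2\geq\1_{\{t<\tau\}}\e^{-2\gamma t}-w^n_t-2\,\1_{\{t<\tau\}}\big(\e^{-\gamma t}-Z^n_t\big)^+ .
\]
The supermartingale property gives $\E[\1_Ew^n_t]\leq y$ for $t\geq t_i$, and $\sigma$ is bounded away from zero on $[t_i,t_{i+1}]$. Together with \eqref{eq:penal}, this yields $\P[E\cap\{\tau>t_{i+1}\}]\leq c\,(y+1/n)$, where $c$ depends on neither $y$ nor $n$. Therefore
\[
\P[\tau>t_{i+1}]\leq\frac{\E[w^n_{t_i}\wedge y]}y+c\Big(y+\frac1n\Big).
\]
Let $n\to\infty$, use \eqref{eq:order} and $\E[Y_{t_i}\wedge y]\leq y\,\P[Y_{t_i}>0]$, and then let $y\to0$. We find $\P[\tau>t_{i+1}]\leq q^{x,h^\eta}(t_i)$.

\noindent{$\bullet$ \bf Step 5: passing to the limit.} By Steps 3 and 4, for all $t\geq0$,
\[
m^{x,h^\eta}(t)=g\big(\eta\lfloor t/\eta\rfloor\big),\qquad q^{x,h^\eta}(t)\geq\P[\tau>t+2\eta].
\]
By Lemma \ref{lem:compact}, $h^\eta$ $\Gamma$--converges to a barrier $h$ along some sequence $\eta\to0$. For almost every $t$, we then have $m^{x,h}(t)=g(t)$ and $q^{x,h}(t)\geq\P[\tau>t]$. The functions $m^{x,h}$, $q^{x,h}$ and $\P[\tau>\cdot]$ are right--continuous, and $g$ is non--increasing. The two inequalities of the theorem thus hold for every $t$.
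\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Toss at time $0$ a coin $\iota\in\{0,1\}$, independent of $W$, with $\P[\iota=1]=\theta$. Let $\tau:=\tau^{x_\iota,h_\iota}$. Under any $\P^a$, the coin has the same law and is independent of $W^a$. The third inequality of Lemma \ref{lem:diversion}, applied conditionally on $\iota$, gives $g_\tau\leq(1-\theta)m^{x_0,h_0}+\theta m^{x_1,h_1}\leq x$. We conclude by Theorem \ref{thm:comparison}.
\end{proof}

\section{Proofs for the optimal contracts}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:sufficient}]
Since $p_\beta=1$ on $[z_\beta,x]$, we have $\d D_t+\d K_t=\e^{\gamma t}[p_\beta](t)\d L_t$. By \eqref{eq:change}, $C(0-)=\Phi_\beta(x)$ and $C(t)=\Phi_\beta(m(t))$. Then \eqref{eq:v} gives $v(\Psi)=J_\beta(x,k;h)$.

Let $f_b:=(p_\beta-b)^+\1_{[0,z_\beta)}$. To type $b$, a unit released at time $t$ is worth
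\[
b+\big[(p_\beta-b)\1_{[0,z_\beta)}\big](t)\leq b+[f_b](t).
\]
By Lemma \ref{lem:diversion} under $\P^a$, and by \eqref{eq:change},
\begin{equation}\label{eq:deviation}
u(b;\Psi,a)\leq b\,\E^a\bigg[L_\infty+\int_0^\tau\e^{-\gamma t}a_t\d t\bigg]+\E^a\int_0^\infty[f_b]\,\d L\leq bx+\int_0^{z_\beta}\big(p_\beta(z)-b\big)^+\d z .
\end{equation}
Both inequalities are equalities for $b=\beta$ and $a=0$, because $p_\beta\geq\beta$ and $\E[L_\infty]=x$.

If $b\geq\beta$, then $(p_\beta(z)-b)^+=\Leb\{c\in(b,1]:k(c)-k(\beta)\leq z\}$, as $k$ is monotone. The right--hand side of \eqref{eq:deviation} is then $bx+\int_b^1(x-k(c))\d c=U(b)$. If $b<\beta$, it equals $U(\beta)-(\beta-b)k(\beta)$, which is at most $U(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(i)$ Fix $\beta$. By \eqref{eq:cost} and Theorem \ref{thm:comparison}, there is a barrier $h_\beta$ with
\[
\Phi_\beta\big(m^{x,h_\beta}(t)\big)\leq\Phi_\beta\big(g_{\tau^\beta}(t)\big)\leq C^\beta(t),\qquad q^{x,h_\beta}(t)\geq\P[\tau^\beta>t].
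\]
Since $C^\beta(t)\to0$ and $\Phi_\beta(z)\geq\beta z$, we have $m^{x,h_\beta}(\infty)=0$. Comparing \eqref{eq:v} with \eqref{eq:J}, and using $C^\beta(0-)=\Phi_\beta(x)$, gives $v(\Psi^\beta)\leq J_\beta(x,k;h_\beta)$. Proposition \ref{prop:sufficient} completes the proof.

$(ii)$ We proceed in three steps. Note first that
\begin{equation}\label{eq:bounds}
-x\leq\mathcal J_\beta(x,k)\leq\overline V-\beta x,
\end{equation}
where the lower bound comes from $h\equiv0$.

\noindent{$\bullet$ \bf Step 1: semicontinuity.} The quantity $\mathcal J_\beta(x,k)$ depends only on the pair $(x,\Phi_\beta)$. Take such pairs with $x_n\to x$ and $\Phi_n\to\Phi$ locally uniformly, and barriers $h_n$ within $1/n$ of the corresponding suprema. By Lemma \ref{lem:compact}, any subsequence has a further subsequence along which $h_n$ $\Gamma$--converges and $(m_n,q_n)$ converges almost everywhere. We apply dominated convergence to the first term of \eqref{eq:J} and Fatou's lemma to the second. This shows that $\mathcal J$ is upper semicontinuous in $(x,\Phi)$. With a constant sequence of pairs, it shows that the supremum is attained.

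Since $\beta\mapsto\Phi_\beta$ is Borel, so is $\beta\mapsto\mathcal J_\beta(x,k)$. An optimal barrier has $m(\infty)=0$, for otherwise $J_\beta=-\infty$ because $\delta>0$.

\noindent{$\bullet$ \bf Step 2: existence.} The profile $x=\sup R^+$, $k\equiv0$ satisfies the constraint in \eqref{eq:programme}. Along a maximising sequence $(x_n,k_n)$, the numbers $x_n$ are bounded by \eqref{eq:bounds}, since $\int\beta F(\d\beta)>0$. By Helly's theorem, we may assume that $x_n\to x$ and that $k_n\to k$ at every point. The limit is a profile which satisfies the constraint. For each $\beta$, the associated functions $\Phi_\beta$ converge locally uniformly. By Step 1 and Fatou's lemma, $(x,k)$ is a maximiser.

By $(i)$, a feasible menu with profile $(x',k')$ yields at most $\int\mathcal J_\beta(x',k')F(\d\beta)$, and this profile satisfies the constraint. By Proposition \ref{prop:sufficient}, the reserve contracts built on a maximiser and on optimal barriers are feasible and yield the maximum. This proves \eqref{eq:programme} and the two assertions which follow it.

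\noindent{$\bullet$ \bf Step 3: concavity.} The quantity $\Phi_\beta(z)$ is jointly convex in $(k,z)$ and increasing in $z$. Given two profiles and optimal barriers for them, Corollary \ref{cor:mix} therefore provides a barrier for their convex combination whose value \eqref{eq:J} is at least the convex combination of the two values.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lagrange}]
Extend $\Phi_\beta$ by $\Phi_\beta(z):=\beta z$ for $z<0$, and write $m:=m^{x,h}$. The condition on $\lambda$ says that $\lambda(t)\in\partial\Phi_\beta(m(t))$ almost everywhere. Let $\mathbb L:=L^1(\R_+,\delta\e^{\delta t}\d t)$. Barriers whose mean is not in $\mathbb L$ have value $-\infty$ in both problems and can be ignored. Sufficiency then follows from the subgradient inequality.

For necessity, define on $\mathbb L$
\[
I(g):=\int_0^\infty\delta\e^{\delta t}\Phi_\beta(g(t))\,\d t,\qquad\Pi(g):=\sup\bigg\{\int_0^\infty\e^{-rt}\mu_tq^{x,h'}(t)\,\d t:\ m^{x,h'}\leq g\text{ a.e.}\bigg\},
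\]
with $\sup\emptyset=-\infty$. The functional $I$ is convex, non--decreasing and Lipschitz, and $\Pi$ is concave by Corollary \ref{cor:mix}. If $h$ is optimal, then $m$ maximises $\Pi-I$, and $h$ attains $\Pi(m)$. The subdifferential of a sum of two convex functions is the sum of their subdifferentials when one of them is finite and continuous everywhere \cite[Chapter I, Section 5]{ET}. There is thus $\lambda\in\partial I(m)\subset L^\infty$ such that $m$ maximises $\Pi(g)-\int_0^\infty\delta\e^{\delta t}\lambda(t)g(t)\d t$. Hence $h$ maximises $S_\lambda(x,\cdot)$. Finally, testing $\lambda\in\partial I(m)$ against $m+z\1_E$, for rational $z$ and bounded Borel sets $E$, gives $\lambda(t)\in\partial\Phi_\beta(m(t))$ almost everywhere.
\end{proof}

\subsection{Properties of the optimal menu}

We first show that an optimal contract has no deadline.

\begin{Lemma}\label{lem:alive}
Let $\gamma>r$ and $x>0$. If $h$ attains $\mathcal J_\beta(x,k)$, then $m^{x,h}(t)>0$ for all $t\geq0$.
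\end{Lemma}

\begin{proof}
We begin with a survival estimate. Suppose that a barrier is at least $y\in(0,\infty)$ on $(t_0,t_1]$. Then
\begin{equation}\label{eq:survive}
\P\big[\tau>t_1\,\big|\,\mathcal F_{t_0}\big]\geq\exp\bigg(-\frac{\pi^2\langle M\rangle_{t_1}}{2y^2}\bigg)\frac{Y_{t_0}\wedge y}y .
\end{equation}
Indeed, by \eqref{eq:sk2}, the account survives if $\zeta_t:=(Y_{t_0}\wedge y)/2+M_t-M_{t_0}$ stays in $(0,y)$ on $[t_0,t_1]$. Stop the martingale $\exp\big(\pi^2(\langle M\rangle_t-\langle M\rangle_{t_0})/(2y^2)\big)\sin(\pi\zeta_t/y)$ when $\zeta$ leaves this interval, and use $\sin\theta\geq2\theta/\pi$ on $[0,\pi/2]$. This gives \eqref{eq:survive}.

A barrier with no zero on $[0,t]$ is bounded away from zero there, so $m(t)>0$ by \eqref{eq:survive}. It remains to show that an optimal $h$ has no zero. Suppose otherwise, and let $T$ be its first zero. Choose $y>0$ and $c_0>0$ such that $\e^{-rt}\mu_t-\delta\e^{\delta t}y\geq c_0$ on $[0,T+1]$. At any date $t\leq T+1$ at which a barrier is at most $y$, we have $\Phi_\beta(m(t))\leq m(t)\leq yq(t)$. The integrand in \eqref{eq:J} is then at least $c_0q(t)$.

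If $T=0$, the integral in \eqref{eq:J} vanishes for $h$, and it is positive for the barrier $y\1_{[0,1)}$. This is a contradiction.

If $T>0$, take $0<\eta<T\wedge y^2$ and set $t_0:=T-\eta$. Let $\ell:=\E[Y_{t_0}\wedge y]$, which is positive. Define a barrier $h'$ equal to $h$ on $[0,t_0)$, to $h(t_0)\wedge y$ at $t_0$, to $y$ on $(t_0,T+1)$, and to $0$ afterwards. The integrands of $h$ and $h'$ agree before $t_0$. By \eqref{eq:survive}, the integral after $t_0$ is at least $c_1\ell$ for $h'$. Here and below, the constants $c_j>0$ do not depend on $\eta$. For $h$, the reflection principle gives
\[
q(t_0+s)\leq\E\Big[1\wedge\frac{c_2Y_{t_0}}{\sqrt s}\Big]\leq\frac{c_3\ell}{\sqrt s},\qquad0<s\leq\eta,
\]
and $q=0$ after $T$. The integral after $t_0$ is thus at most $c_4\ell\sqrt\eta$ for $h$. For small $\eta$, the barrier $h'$ is strictly better, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nobunch}]
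A non--null menu has $x=U(1)>0$, so the claim about optimal menus follows from Theorem \ref{thm:main}.

Suppose that $k(b_1)=k(b_2)$, and choose $b\in[b_1,b_2)$ with $F([b_1,b])>0$. For $\eta>0$, consider the profile
\[
x':=x+\eta,\qquad k':=k+\eta\1_{(b,1]} .
\]
Write $U^\eta$ and $\Phi^\eta_\beta$ for its associated functions. We have $U^\eta\geq U$, so the constraint in \eqref{eq:programme} still holds. For all $\beta$, we have $\Phi^\eta_\beta\leq\Phi_\beta$ and $\Phi^\eta_\beta(x')\leq\Phi_\beta(x)+\eta$. For $\beta\in[b_1,b]$, since $k$ is constant on $[b_1,b_2]$,
\[
\Phi_\beta(z)-\Phi^\eta_\beta(z)\geq(b_2-b)(z\wedge\eta).
\]
Let $h_\beta$ attain $\mathcal J_\beta(x,k)$, with mean $m_\beta$. Lower its value at $0$ to $h_\beta(0)\wedge x$. The account started from $x'$ with this barrier coincides on $\R_+$ with the original account. Hence
\[
\frac{\mathcal J_\beta(x',k')-\mathcal J_\beta(x,k)}\eta\geq-1+\1_{[b_1,b]}(\beta)\,(b_2-b)\int_0^\infty\delta\e^{\delta t}\Big(\frac{m_\beta(t)}\eta\wedge1\Big)\d t .
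\]
By Lemma \ref{lem:alive}, the integral increases to $+\infty$ as $\eta\downarrow0$. By Fatou's lemma, the $F$--integral of the left--hand side tends to $+\infty$. This contradicts the optimality of $(x,k)$.

If $F$ is not a Dirac mass, there are $b_1<b_2$ with $F([b_1,b_2))>0$ and $F([b_2,1])>0$, and then $k>0$ on $[b_2,1]$. Finally, $F$--almost every $\beta$ satisfies $F([\beta,b))>0$ for all $b>\beta$. For such $\beta$, we have $k>k(\beta)$ on $(\beta,1]$, and so $p_\beta(0)=\beta$. As $m_\beta(t)\to0$ and $p_\beta$ is right--continuous, $[p_\beta](t)\to\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $(x,k)$ be a maximiser in \eqref{eq:programme}. We have $x>0$ because $V>0$, and the constraint is void because $U\geq0\geq R$. Set $k_1:=0$, $k_j:=k(\beta_j)$ for $2\leq j\leq n$, and $k_{n+1}:=x$. Replace $k$ by the step function equal to $0$ on $(0,\beta_1]$ and to $k_j$ on $(\beta_{j-1},\beta_j]$. No difference $k(c)-k(\beta_i)$ with $c>\beta_i$ decreases, so no $\Phi_{\beta_i}$ increases, and we still have a maximiser. By Theorem \ref{thm:nobunch}, $0=k_1<k_2<\dots<k_{n+1}=x$. We now have
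\[
\Phi_{\beta_i}(z)=\beta_iz+\sum_{j=i+1}^{n+1}(\beta_j-\beta_{j-1})(z-k_j+k_i)^+,
\]
and $p_{\beta_i}=\beta_j$ on $[k_j-k_i,k_{j+1}-k_i)$ for $i\leq j\leq n$.

Fix optimal barriers $h_i$, with means $m_i$, and define for $y>0$
\[
G_i(y):=(x-y)^++\int_0^\infty\delta\e^{\delta t}\big(m_i(t)-y\big)^+\d t .
\]
With $x$ and the barriers held fixed, $(k_2,\dots,k_n)$ is an interior minimiser of the convex function
\begin{equation}\label{eq:finitecost}
\sum_{i=1}^nf_i\sum_{j=i+1}^{n+1}(\beta_j-\beta_{j-1})\,G_i(k_j-k_i).
\end{equation}
The term $(i,j)=(1,n+1)$ is constant, and all other arguments lie in $(0,x)$. For $y\in(0,x)$, the subgradients of $G_i$ at $y$ are the numbers $-\e^{\delta T}$ with
\[
\Leb\{m_i>y\}\leq T\leq\Leb\{m_i\geq y\}<\infty .
\]
Any such $T$ satisfies $m_i(T)\leq y\leq m_i(T-)$. Writing that $0$ is a subgradient of \eqref{eq:finitecost}, we obtain dates $T_{i,j}$ which satisfy \eqref{eq:dates} and
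\begin{equation}\label{eq:cross}
m_i(T_{i,j})\leq k_j-k_i\leq m_i(T_{i,j}-).
\end{equation}
The choice $T_{1,n+1}:=0$ satisfies \eqref{eq:cross} as well.

Since the $k_j$ are strictly increasing, \eqref{eq:cross} orders the dates as stated. It also gives $(i)$, by the definition of a reserve contract. The only possible exceptions are dates at which $m_i(t)=m_i(t-)$ equals one of the levels $k_j-k_i$. These form a $\d m_i$--null set, on which almost surely nothing is released.

For $(iii)$, let $T:=T_{i,i+1}$. By \eqref{eq:cross}, the mean of the account after $T$ stays in $[0,k_{i+1}-k_i]$, however the barrier is continued. On this interval $\Phi_{\beta_i}(z)=\beta_iz$. By \eqref{eq:sk2} and stationarity, the part of the integral \eqref{eq:J} after $T$ is therefore
\[
\e^{-rT}\,\E\Big[S_{\beta_i}\big(\e^{\gamma T}Y_T,\ \e^{\gamma T}h_i(T+\cdot)\big)\Big].
\]
Replace $h_i(t)$ by $y_{\beta_i}\e^{-\gamma t}$ for $t>T$, and by the smaller of the two values at $t=T$. By Theorem \ref{thm:DS}, the expression above does not decrease, so the new barrier is optimal too. The replacement leaves $m_i$ unchanged before $T$ and does not increase $m_i(T)$. Thus \eqref{eq:cross} still holds for the same dates, and so do $(i)$ and $(ii)$.
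\end{proof}

\section{Proofs for the extensions}

\begin{proof}[Proof of Proposition \ref{prop:patient}]
The maximiser $b^\star$ exists by upper semicontinuity. Take any profile, and let $b(z):=1-\Leb\{k>z\}$. Then
\[
\Phi_\beta(x)=x-\int_\beta^1\big(k(c)-k(\beta)\big)\d c=x-\int_0^x\1_{\{k(\beta)\leq z\}}\big(1-b(z)\big)\d z .
\]
Since $\{k\leq z\}\subset(0,b(z)]$, we get $\int\Phi_\beta(x)F(\d\beta)\geq\beta^\star x$. Also, $q^{x,h}(t)\leq\P[\min_{s\leq t}M_s>-x]$ for every barrier. Theorem \ref{thm:main}$(i)$ and \eqref{eq:J} with $\delta=0$ give the upper bound on $V$.

For the lower bound, take $k=x\1_{(b^\star,1]}$. Then $\Phi_\beta(x)$ equals $b^\star x$ for $\beta\leq b^\star$ and $x$ otherwise, so its $F$--integral is $\beta^\star x$. Use for all types the barrier equal to $+\infty$ on $[0,T)$ and to $0$ afterwards. The resulting reserve contracts are the two described in the statement, and we conclude by letting $T\to\infty$.
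\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noK}]
Take a feasible menu of the variant. On the space of the strategy recommended to type $\beta$, the triple $(D,A_{\cdot\wedge\tau},\tau)$ is a contract in the sense of Section \ref{sec:model}, with the same payoffs. Under $\P^a$, the observed path is $\int_0^\cdot\sigma_s\d W^a_s-(A+\int_0^\cdot a_s\d s)$. Each $a\in\mathcal A$ thus defines a strategy of the variant with the same utility for every type. Hence \eqref{eq:IC} holds, and $V^0\leq V$.

Conversely, by Theorem \ref{thm:main}$(i)$, it suffices to approximate a feasible menu of reserve contracts $\Psi(\beta;x,k,h_\beta)$. Fix $\epsilon>0$, and choose $T>0$ with $\int_T^\infty\e^{-rt}\mu_t\d t<\epsilon$. Fix $\beta$, and let $h$ be equal to $h_\beta$ on $[0,T)$ and to $0$ afterwards. This lowers $J_\beta$ by at most $\epsilon$. The barriers
\[
h_n(t):=\max\Big\{\inf_{s\geq0}\big(h(s)+n|t-s|\big),\ x(1-n^2t)^+\Big\}
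\]
are finite and continuous, satisfy $h_n(0)\geq x$, and vanish after $T$ for large $n$. They $\Gamma$--converge to $h$. Indeed, the infimal convolutions are continuous and increase to $h$, and one can take $t_n=t$ for $t>0$ and $t_n=n^{-2}$ for $t=0$. By Lemma \ref{lem:compact} and bounded convergence on $[0,T]$, we can choose $n$ with $J_\beta(x,k;h_n)\geq J_\beta(x,k;h_\beta)-2\epsilon$.

For this barrier, $L$ and $m$ are continuous and $L_0=0$. Let $T_0:=\inf\{t:m(t)\leq z_\beta\}$. The forbearance of $\Psi(\beta;x,k,h_n)$ is then almost surely $\d K_t=\e^{\gamma t}\1_{\{t\leq T_0\}}\d L_t$. In the variant, offer type $\beta$ only the pair $(D,\tau)$ of this contract, and recommend
\[
\d A_t:=\e^{\gamma t}\1_{\{t\leq T_0\}}\d L^0_t,
\]
where the superscript $0$ refers to the account computed from $\int_0^\cdot\sigma_s\d W_s$. Up to $\tau^0$,
\[
Y^0=x+\big(M^0-L^0_{\cdot\wedge T_0}\big)-\big(L^0-L^0_{\cdot\wedge T_0}\big)\leq h_n,
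\]
and the last bracket increases only when $Y^0=h_n$. By uniqueness in Skorokhod's reflection problem, the account computed from the observed path is again $Y^0$, with release $L^0-L^0_{\cdot\wedge T_0}$. No cash is due before $T_0$, so both parties obtain the payoffs of the reserve contract.

Finally, the proof of \eqref{eq:deviation} relies only on Lemma \ref{lem:diversion}, which covers every strategy of the variant, and removing $K$ can only lower the bank's utility. No type $b$ can therefore obtain more than $U(b)$ from any of these contracts. The menu is feasible, and the investor loses at most $2\epsilon$ on each type. Hence $V^0\geq V$.
\end{proof}

\end{document}
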